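# Jensen Bounds for Stochastic Programs with Integer Recourse and Independent Demands

Claude

*Autonomous unpublished manuscript*

**Abstract**

Replacing a random right-hand side by its conditional means over a partition of the scenarios cannot raise the optimal value of a stochastic linear program. With integer recourse it can, and we ask by how much. We consider two-stage programs with nonnegative random demands, nonnegative recourse costs, recourse variables ranging over all nonnegative integers, and a first-stage set closed under addition. For independent demands with increasing failure rates, we show that the optimal value at most triples, whatever the partition, the constraint matrices and the dimension. For the ordinary mean-value problem the factor is two, which is best possible. It is also two for every partition if the independent demands are symmetric, or are gamma or Weibull with shape at least two. For independent, identically distributed demands we characterize the distributions that admit a dimension-free factor. For $m$ arbitrarily dependent right-hand sides with increasing failure rates, the worst factor for the mean-value problem is asymptotic to $\log m/\log\log m$.

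**Keywords:** Stochastic programming, integer recourse, Jensen's inequality, scenario aggregation, antithetic variates.

## 1 Introduction

A two-stage stochastic program chooses a first-stage decision before demand is known and pays for a recourse decision afterwards. With integer recourse and right-hand-side uncertainty it takes the form

$$v^*:=\inf_{x\in X}\Big\{g(x):=c^Tx+\mathbb E[\Phi(h-Tx)]\Big\},\tag{1}$$

where $h$ is a random vector in $\mathbb R^m$ and

$$\Phi(b):=\inf\big\{q^Ty:\ Wy\ge b,\ y\in\mathbb Z_+^{n_2}\big\}.\tag{2}$$

A common simplification is to replace $h$ by its mean, or to group the scenarios and replace each group by its mean. For continuous recourse, Jensen's inequality makes the resulting optimal value a lower bound on $v^*$. Ahmed and Shapiro [1, Section 5.2], who use deterministic bounds to validate sampled solutions, observe that this argument breaks down for integer recourse. They prove that a Lagrangian relaxation of the mean-value problem still gives a lower bound. Their analysis leaves open what the mean-value *integer* program says about $v^*$.

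There are two obstacles to an answer.

1. *Convex relaxations can lose the whole recourse cost.* Take $X=\{0\}$, $q=1$, a standard exponential $h$, and the single constraint $Ly\ge h$. The Lagrangian bound is $1/L$, whereas $v^*\ge1$. A comparison that passes through the convex relaxation therefore pays the integrality gap.

2. *Grouping destroys the structure of the distribution.* Within a group of scenarios, independent demands may be strongly dependent and far from symmetric. An estimate for the mean-value problem cannot simply be applied group by group.

In this paper we show that Jensen's inequality nevertheless holds up to a factor of two or three, for the scalable problems with independent, light-tailed demands specified in Section 2. Any lower bound that an integer programming solver proves for the aggregated problem then yields a lower bound for the true problem. We also determine what happens with heavier tails or dependent demands.

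## 2 The Mean-Value Approach

The following assumptions are in force throughout.

(A1) The data $c,q,T,W$ are deterministic, and $q\ge0$. The other entries may have any sign.

(A2) The set $X$ is nonempty and closed under addition.

(A3) $h=D\xi$, where $D$ is a nonnegative $m\times d$ matrix and the demand vector $\xi$ is nonnegative with finite mean.

Thus $\Phi$ takes values in $[0,+\infty]$. Assumption (A2) holds for convex cones, for sets $\{x\ge0:Ax\ge b\}$ with $b\ge0$, and for their mixed-integer points. It replaces the compactness assumed in [1]. Section 4.1 gives the form that the bounds take for other sets $X$.

Let $\mathcal P$ be a finite partition of $\mathbb R^d$ into Borel sets, and let $\xi^{\mathcal P}$ be the conditional mean of $\xi$ given the cell containing it. The *aggregated problem* is

$$v_{\mathcal P}:=\inf_{x\in X}\Big\{g_{\mathcal P}(x):=c^Tx+\mathbb E[\Phi(D\xi^{\mathcal P}-Tx)]\Big\}.\tag{3}$$

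With one cell this is the mean-value problem, whose optimal value we denote by $\bar v$. Four questions arise. (i) Is $v_{\mathcal P}\le\kappa v^*$ for a constant $\kappa$ independent of the partition, the matrices and the dimension? (ii) How small can $\kappa$ be? (iii) Which distributions admit such a constant? (iv) Is independence needed?

For linear recourse $\kappa=1$ always works [12, 8], and this is the basis of adaptive partition methods [16]. For integer recourse, the available lower bounds include the Lagrangian bound of [1] and bounds from groups of unaggregated scenarios [15]. Convex approximations have error bounds that depend on the recourse data and on the variation of the densities [14, 9]. Exact Jensen inequalities hold for special discrete convex functions [11]. Feige [5] used complementary random sets to bound the expectation of a subadditive set function from below, and our short treatment of $\bar v$ in Section 4.3 uses the same idea. We know of no earlier answer to (i) for general integer recourse matrices.

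We use the following conditions on the demands.

(A4) The components of $\xi$ are independent.

(A5) Each $\xi_j$ is either symmetric about its mean, or distributed as $H_j(V_j)$, where $V_j$ is standard exponential and $H_j:\mathbb R_+\to\mathbb R_+$ is concave and nondecreasing.

(A6) As in (A5), but with $V_j$ having the gamma density $ve^{-v}$.

The second alternative in (A5) says that $\xi_j$ has an *increasing failure rate* (IFR), with $H_j$ the inverse of its convex cumulative hazard. Every log-concave density on $\mathbb R_+$ is IFR [3]. Assumption (A6) covers gamma distributions with shape at least two [18]. It also covers Weibull distributions with shape at least two, because $V_j-\log(1+V_j)$ is standard exponential and $v\mapsto\sqrt{v-\log(1+v)}$ is concave.

Our answer to (i) and (ii) is that, under (A1)–(A4), every partition satisfies

$$v_{\mathcal P}\le3v^*\ \text{ under (A5)},\qquad v_{\mathcal P}\le2v^*\ \text{ under (A6)}.\tag{4}$$

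Moreover $\bar v\le2v^*$ under (A1)–(A5), and neither factor two can be lowered. Sections 3 and 4 prove these bounds. Section 5 proves sharpness and answers (iii) and (iv).

The proof is related to Talagrand's convexity problems [17]. Hua, Song and Tudose [7] solved the Gaussian problem by writing subgaussian vectors as sums of boundedly many Gaussian vectors. Their theorem offers another route to bounds with an unspecified constant. Our Section 3.2 follows an argument with signed product kernels, used on the discrete cube by Friedgut [6] for intersecting families and by Li [10] for the fractional form of Talagrand's discrete problem. The passage from sets to couplings through independent copies is also familiar in that subject. The new ingredient is a kernel for ordered variables, obtained by matrix completion, which produces the constants in (4). No result of [7] or [10] is needed below.

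## 3 An Extension of Antithetic Variates

An antithetic pair $U$, $U'=1-U$ satisfies $UU'=(1-U)(1-U')$. In this section we show that the ratio of the two sides can be made to exceed a random target, in all coordinates at once. The target is given by a nonnegative random vector $\zeta\in\mathbb R^d$, of which we require only

$$\mathbb E\prod_{j\in S}\zeta_j\le1\qquad\text{for every }S\subseteq\{1,\dots,d\}.\tag{5}$$

### 3.1 One Coordinate

Give the grid $G:=\{1/r,2/r,\dots,1\}$ the uniform distribution, and give functions on $G$ the norm $\|f\|^2:=\mathbb Ef^2$. For $z\ge0$, call a pair $(a,b)\in G^2$ *$z$-short* if

$$ab\le z^2(1-a)(1-b).$$

Short pairs have $a,b<1$ and remain short when either entry is decreased. We construct a kernel that vanishes on them.

For $a\in G\setminus\{1\}$, let $\mathcal H_a$ be the space of functions with mean zero that are constant on $G\cap(a,1]$. These spaces increase with $a$. For $f\in\mathcal H_a$, the Cauchy–Schwarz inequality on $G\cap(0,a]$ gives

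$$(1-a)^2f(1)^2\le a\big(\|f\|^2-(1-a)f(1)^2\big),$$

that is, $f(1)^2\le\frac{a}{1-a}\|f\|^2$. Hence the bilinear form $B(f,f'):=f(1)f'(1)$ has norm at most $z$ on $\mathcal H_a\times\mathcal H_b$ whenever $(a,b)$ is $z$-short.

We combine these restrictions using Parrott's theorem [13]:

*If the first block row and the first block column of a $2\times2$ block matrix each have operator norm at most $z$, then the remaining block can be chosen so that the whole matrix has norm at most $z$.*

The following induction is the finite case of Arveson's distance formula [2]. List the maximal $z$-short pairs as $(a_1,b_1),\dots,(a_p,b_p)$, with $a_i$ increasing and $b_i$ decreasing. Suppose we have a form of norm at most $z$ on $\mathcal H_{a_i}\times\mathcal H_{b_1}$ that equals $B$ on $\mathcal H_{a_l}\times\mathcal H_{b_l}$ for all $l\le i$. For $i=1$ we take $B$ itself.

Split $\mathcal H_{a_{i+1}}$ into $\mathcal H_{a_i}$ and its orthogonal complement, and split $\mathcal H_{b_1}$ into $\mathcal H_{b_{i+1}}$ and its orthogonal complement. The current form prescribes the first block row. The restriction of $B$ to $\mathcal H_{a_{i+1}}\times\mathcal H_{b_{i+1}}$ prescribes the first block column. They agree on the common block because $\mathcal H_{b_{i+1}}\subseteq\mathcal H_{b_i}$. Parrott's theorem completes the step.

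Extend the final form to all functions on $G$ by orthogonal projection, and call it $B_z$. If there are no short pairs, put $B_z:=0$. Then $B_z$ has norm at most $z$ and vanishes when either argument is constant.

Let $e_a$ be $r$ times the indicator of $\{a\}$, and define

$$K_z(a,b):=1-B_z(e_a,e_b).$$

For $a<1$, the function $e_a-1$ lies in $\mathcal H_a$ and equals $-1$ at $1$. Therefore

$$K_z(a,b)=0\quad\text{for every $z$-short pair }(a,b).\tag{6}$$

By bilinearity,

$$r^{-2}\sum_{a,b\in G}f(a)f'(b)K_z(a,b)=\mathbb Ef\,\mathbb Ef'-B_z(f,f').\tag{7}$$

### 3.2 Many Coordinates

Let $A\subseteq G^n$ have probability $\alpha>0$. Say that $A$ *covers* $z\in\mathbb R_+^n$ if there are $u,u'\in A$ such that no pair $(u_j,u_j')$ is $z_j$-short.

Write $\mathbf 1_A=\sum_Sf_S$ for the orthogonal decomposition in which $f_S$ depends only on the coordinates in $S$ and has mean zero in each of them. Then $f_\emptyset=\alpha$ and $\sum_{S\ne\emptyset}\|f_S\|^2=\alpha-\alpha^2$. By (7), the product kernel does not mix different components, so

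$$r^{-2n}\sum_{u,u'\in A}\ \prod_{j=1}^nK_{z_j}(u_j,u_j')=\alpha^2+\sum_{S\ne\emptyset}(-1)^{|S|}\Big(\bigotimes_{j\in S}B_{z_j}\Big)(f_S,f_S).$$

If $A$ does not cover $z$, the left side is zero by (6). Operator norms multiply under tensor products, so in that case

$$\alpha^2\le\sum_{S\ne\emptyset}\|f_S\|^2\prod_{j\in S}z_j.$$

For any nonnegative random vector $\zeta\in\mathbb R^n$ satisfying the moment condition (5), Markov's inequality now gives

$$\mathbb P(A\text{ does not cover }\zeta)\le\frac{1-\alpha}{\alpha}.\tag{8}$$

This estimate depends on neither $n$ nor $r$.

### 3.3 Exact Marginals

Let $\zeta\in\mathbb R_+^d$ satisfy (5), and fix $\varepsilon>0$. We measure distances between distributions in the Prokhorov metric. Choose $r$ so that the uniform distribution on $G^d$ is within $\varepsilon$ of that on $[0,1]^d$.

Stack $N$ independent copies of $\zeta$ into a vector of length $n=Nd$. The stack again satisfies (5). Let $A$ consist of those $(u^1,\dots,u^N)\in(G^d)^N$ whose empirical distribution is within $2\varepsilon$ of the uniform distribution on $[0,1]^d$.

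For large $N$, the law of large numbers gives $\alpha\ge3/4$. It also shows that, with probability at least $3/4$, the empirical distribution of the copies of $\zeta$ is within $\varepsilon$ of the distribution of $\zeta$. By (8), the stack is covered with probability at least $2/3$. Some realization $(z^1,\dots,z^N)$ therefore has both properties.

Let $u,u'\in A$ cover this realization. The empirical distribution of the triples $(z^i,u^i,u'^i)$ has marginals within $2\varepsilon$ of the desired ones. It is supported on the closed set

$$\big\{(z,u,u'):\ u_ju_j'\ge z_j^2(1-u_j)(1-u_j')\text{ for all }j\big\}.$$

Let $\varepsilon$ tend to zero along a sequence. The marginals converge, so these distributions are tight. Any weak limit has the exact marginals and is supported on the same set. We have proved the following.

*For every nonnegative random vector $\zeta$ satisfying (5), there is a coupling of $\zeta$ with two vectors $U,U'$, each uniform on $(0,1)^d$, such that with probability one*

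$$\frac{U_j}{1-U_j}\cdot\frac{U_j'}{1-U_j'}\ \ge\ \zeta_j^2,\qquad j=1,\dots,d.\tag{9}$$

## 4 Bounding the Aggregated Problem

In this section we use (9) to cover the conditional means by two or three dependent copies of the true demand.

### 4.1 Adding Recourse Decisions

The function $\Phi$ is nondecreasing. It is also subadditive, since feasible solutions of (2) can be added [4]. Suppose that $\xi^{\mathcal P}\le\eta$ for some random vector $\eta$. Suppose also that $\eta$ can be coupled with vectors $\xi^1,\dots,\xi^\kappa$, each distributed as $\xi$, so that

$$\eta\le\xi^1+\dots+\xi^\kappa.\tag{10}$$

The copies may be dependent, or even equal. Since $D\ge0$,

$$\Phi(D\eta-\kappa Tx)\le\sum_{i=1}^\kappa\Phi(D\xi^i-Tx).$$

Taking expectations and adding the first-stage cost gives

$$g_{\mathcal P}(\kappa x)\le\kappa\,g(x)\qquad\text{for every }x.\tag{11}$$

Under (A2) this implies $v_{\mathcal P}\le\kappa v^*$. For an arbitrary set $X$, it gives $v^*\ge\kappa^{-1}\inf_{x\in\kappa X}g_{\mathcal P}(x)$.

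### 4.2 Arbitrary Partitions

Assume (A4), and either (A5) or (A6). We may realize each nonsymmetric demand as $\xi_j=H_j(V_j)$, with all the underlying variables independent. Let $Z_j$ be the conditional mean of $V_j$ given the cell containing $\xi$, and set

$$\eta_j:=H_j(Z_j),\qquad\zeta_j:=\frac{e^{Z_j/2}}{\mathbb E\,e^{V_j/2}}.$$

For a symmetric demand, set $\eta_j:=2\mathbb E\xi_j$ and $\zeta_j:=1$.

We have $\xi^{\mathcal P}\le\eta$, by concavity in the first case and because $\xi_j\le2\mathbb E\xi_j$ in the second. The conditional Jensen inequality for $\exp(\frac12\sum_jV_j)$, together with independence, shows that $\zeta$ satisfies (5). Since $Z$ and $\eta$ are functions of $\zeta$, we can pass to the coupling (9).

For nonsymmetric $j$, let $V_j'$ and $V_j''$ be the quantiles of $V_j$ at $U_j$ and $U_j'$, and put $\xi_j':=H_j(V_j')$ and $\xi_j'':=H_j(V_j'')$. For symmetric $j$, let $\xi_j'$ and $\xi_j''$ be the corresponding quantiles of $\xi_j$. Both $\xi'$ and $\xi''$ are distributed as $\xi$. Each $H_j$ is subadditive, being concave and nonnegative on $\mathbb R_+$.

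*Symmetric demands.* Here (9) reads $U_j+U_j'\ge1$. By symmetry, $\eta_j\le\xi_j'+\xi_j''$ with probability one.

*Exponential $V_j$.* Here $\mathbb Ee^{V_j/2}=2$, and (9) becomes

$$e^{Z_j}\le4\big(e^{V_j'}-1\big)\big(e^{V_j''}-1\big)\le e^{2V_j'+V_j''},$$

where we used $4(t-1)\le t^2$. Thus $Z_j\le2V_j'+V_j''$, and so $\eta_j\le2\xi_j'+\xi_j''$.

*Gamma $V_j$.* Here $\mathbb Ee^{V_j/2}=4$, and

$$\frac{\mathbb P(V_j\le v)}{\mathbb P(V_j>v)}=\frac{e^v}{1+v}-1\le\frac{e^v}{4}.$$

The last inequality is equivalent to $(3-v)e^v\le4(1+v)$. For $v\ge1$ the left side is at most $e^2<8$. For $0\le v\le1$ it is at most $(3-v)(1+2v)\le4+4v$. Hence (9) gives $Z_j\le V_j'+V_j''$, and so $\eta_j\le\xi_j'+\xi_j''$.

Thus (10) holds with the copies $\xi',\xi',\xi''$ under (A5), and with the copies $\xi',\xi''$ under (A6). This proves (4).

*Under (A1)–(A5), every partition satisfies $v_{\mathcal P}\le3v^*$. With (A6) in place of (A5), every partition satisfies $v_{\mathcal P}\le2v^*$.*

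### 4.3 The Mean-Value Problem

With one cell, ordinary antithetic variates suffice. Write $\xi_j$ as its quantile at $U_j$, and let $\xi_j'$ be its quantile at $1-U_j$. For an IFR demand,

$$\mathbb E\xi_j\le H_j(1)\le H_j\big(-\log(1-U_j)-\log U_j\big)\le\xi_j+\xi_j',$$

because $U_j(1-U_j)\le1/4<1/e$. For a symmetric demand, $\xi_j+\xi_j'=2\mathbb E\xi_j$. So (10) holds with $\eta=\mathbb E\xi$ and $\kappa=2$ whenever $\xi'$ is distributed as $\xi$.

*Under (A1)–(A3) and (A5), we have $\bar v\le2v^*$ whenever the vectors $U$ and $\mathbf 1-U$ have the same distribution. This includes independent demands and every Gaussian copula.*

## 5 Limits of the Bounds

In this section we examine the constant, the tail condition and independence in turn. All our examples have $X=\{0\}$, $D=I$, unit costs and a nonnegative rational matrix $W$. Thus $\Phi(b)$ is the least number of columns, with repetition, whose sum dominates $b$.

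Two of the examples contain a large integer $L$. If some $p$ columns together supply at least $L$ in every row, then the event $\{\max_j\xi_j>L\}$ contributes at most $2p\,\mathbb E[\max_j\xi_j]/L$ to $v^*$. This contribution vanishes as $L\to\infty$.

### 5.1 The Factor Two

Let $\xi_1,\dots,\xi_m$, $m\ge2$, be independent with a common nondegenerate distribution of mean $\mu$. Choose a rational $a\in(0,\mu)$ with $\mathbb P(\xi_1\le a)>0$. Let $W$ be the square matrix with $a$ on the diagonal and $L$ elsewhere.

No single column covers the mean, so $\bar v\ge2$. When all demands are at most $L$, two columns suffice, and one suffices if some demand is at most $a$. Hence

$$\limsup_{L\to\infty}v^*\le1+\mathbb P(\xi_1>a)^m.$$

Letting $m$ grow gives the following.

*For independent demands with any common nondegenerate distribution, no factor below two is valid in all dimensions, even for the mean-value problem.*

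### 5.2 General Tails

Let the demands be independent with a common distribution $F$ on $\mathbb R_+$ of finite positive mean. Define

$$R(t):=\inf\{u\ge0:\ \mathbb P(\xi_1>u)\le e^{-t}\}.$$

Then $R(V)$ has distribution $F$ when $V$ is standard exponential. Also $\mathbb P(\xi_1>R(t))\le e^{-t}\le\mathbb P(\xi_1\ge R(t))$. We show that a dimension-free factor exists exactly when there are $C,t_0>0$ with

$$\frac{R(t)}{t}\le C\,\frac{R(s)}{s}\qquad\text{for all }t\ge s\ge t_0.\tag{12}$$

*Sufficiency.* Take $C$ to be a positive integer, and put

$$H(t):=C\inf_{s\ge t_0}R(s)(1+t/s).$$

This function is nonnegative, nondecreasing and concave. Monotonicity of $R$ and (12) give $H\ge R$. The choice $s=\max\{t,t_0\}$ gives $H(t)\le2C(R(t)+R(t_0))$.

Realize $\xi_j=R(V_j)$, and apply the exponential case of Section 4.2 with $\eta_j:=H(Z_j)\ge\xi_j^{\mathcal P}$. We obtain

$$\eta_j\le2H(V_j')+H(V_j'')\le4C\,R(V_j')+2C\,R(V_j'')+6C\,R(t_0).$$

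To cover the constant term, let $p:=\lceil e^{t_0}\rceil$, and shift a uniform vector by $0,1/p,\dots,(p-1)/p$ modulo one. In each coordinate, one shift is at least $1-e^{-t_0}$. Taking quantiles produces $p$ copies of $\xi$ whose sum is at least $R(t_0)$ in every coordinate. So (10) holds with $\kappa=6C(1+p)$.

*Necessity.* Suppose that $v_{\mathcal P}\le\kappa v^*$ for all instances and partitions. Fix a positive integer $k\ge4\kappa$ and numbers $t\ge s\ge4k$. Put

$$\nu:=\lceil2t/s\rceil,\qquad n:=k\nu+1.$$

We claim that $R(t)\le knR(s)$. Otherwise, choose a rational $a\ge R(s)$ with $kna<R(t)$. Form $\lceil e^t\rceil$ blocks of $n$ rows each. For every set $J$ containing at most $\nu$ rows of each block, include a column with entries $L$ on $J$ and $a$ elsewhere.

Call a block *marked* if one of its demands is at least $R(t)$, and partition the scenarios according to the set of marked blocks. With probability at least $1-1/e$, some block is marked. By exchangeability, every conditional mean in a marked block is at least $R(t)/n>ka$. Any $k$ columns leave a row of that block with supply only $ka$. Hence $v_{\mathcal P}>k/2$.

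In the true problem, suppose that all demands are at most $L$. Then $k+1$ columns always suffice. One column suffices unless some block has more than $\nu$ demands above $a$. The probability of the latter event is at most

$$\lceil e^t\rceil\,2^ne^{-s(\nu+1)}\le2e^te^{-(s-k)(\nu+1)}\le2e^{-t/2}\le2e^{-2k}.$$

Thus $\limsup_{L\to\infty}v^*\le1+2ke^{-2k}<2$. For large $L$ we get $v_{\mathcal P}>(k/4)v^*$, a contradiction. This proves the claim. Since $n\le4kt/s$, condition (12) follows with $C=4k^2$ and $t_0=4k$.

*For independent demands with common distribution $F$ of finite positive mean, a constant $\kappa(F)$ such that $v_{\mathcal P}\le\kappa(F)v^*$ for all dimensions, all instances satisfying (A1)–(A3) and all partitions exists if and only if (12) holds.*

Bounded, Poisson and gamma distributions satisfy (12). Lognormal and Pareto distributions do not, and neither do Weibull distributions with shape below one.

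### 5.3 Dependent Demands

Finally, let $h_1,\dots,h_m$ be nonnegative IFR variables with an arbitrary joint distribution. Write $h_j=H_j(V_j)$, where the standard exponential variables $V_j$ may be dependent.

*Upper bound.* Draw independent copies $V^1,V^2,\dots$ of the vector $V$, with corresponding right-hand sides $h^i$. Let $\tau$ be the first time at which their sum is at least one in every coordinate. A sum of $k$ independent standard exponentials is below one with probability at most $1/k!$. Therefore

$$\mathbb E\tau\le\sum_{k\ge0}\min\{1,m/k!\}=(1+o(1))\frac{\log m}{\log\log m}.$$

We have $\mathbb Eh_j\le H_j(1)\le\sum_{i\le\tau}h_j^i$. For $x\in X$ we also have $\tau x\in X$, so

$$\bar v\le\sum_{i\le\tau}\big(c^Tx+\Phi(h^i-Tx)\big).$$

Wald's identity gives $\bar v\le\mathbb E\tau\cdot g(x)$ whenever $g(x)$ is finite.

*Lower bound.* Let $n:=2k^2+1$, and index the rows by the $k$-element subsets $J$ of $\{1,\dots,n\}$. Draw $i$ uniformly from $\{1,\dots,n\}$. Given $i$, let $h_J$ be uniform on $[0,k/n]$ if $i\in J$, and uniform on $[k/n,1]$ otherwise. Each $h_J$ is then uniform on $[0,1]$.

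Let column $i$ have entry $k/n$ in the rows containing $i$, and entry one elsewhere. One column covers each realization, so $v^*=1$. The indices of any $k$ columns lie in a common $J$, where these columns supply only $k^2/n<1/2$. Hence $\bar v\ge k+1$.

The number of rows is $\binom nk\le(3ek)^k$. For a given $m$, take the largest $k$ with $(3ek)^k\le m$ and duplicate rows as needed. This matches the upper bound.

*Under (A1)–(A2), with $m$ arbitrarily dependent nonnegative IFR right-hand sides, the least factor $\kappa$ for which $\bar v\le\kappa v^*$ always holds is $(1+o(1))\log m/\log\log m$ as $m\to\infty$.*

## 6 Concluding Remarks

Under (A1)–(A3), with independent IFR demands, aggregating scenarios overstates the optimal value by a factor of at most three, however large the integrality gap. The factor is two, and is sharp, for the mean-value problem and for every partition under (A6). Heavy tails or arbitrary dependence rule out a dimension-free factor for general partitions.

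Two questions remain open. For arbitrary partitions of independent IFR demands, we have located the best constant only between two and three. We also do not know whether joint log-concavity can replace independence. Finally, the argument adds recourse decisions, so (4) does not cover binding upper bounds on the recourse variables, such as those of the knapsack test problem in [1].

## References

[1] S. Ahmed and A. Shapiro. The sample average approximation method for stochastic programs with integer recourse. Technical report, Georgia Institute of Technology, 2002.

[2] W. Arveson. Interpolation problems in nest algebras. *Journal of Functional Analysis*, 20:208–233, 1975.

[3] R. E. Barlow and F. Proschan. *Statistical Theory of Reliability and Life Testing.* Holt, Rinehart and Winston, New York, 1975.

[4] C. E. Blair and R. G. Jeroslow. The value function of an integer program. *Mathematical Programming*, 23:237–273, 1982.

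[5] U. Feige. On maximizing welfare when utility functions are subadditive. *SIAM Journal on Computing*, 39:122–142, 2009.

[6] E. Friedgut. On the measure of intersecting families, uniqueness and stability. *Combinatorica*, 28:503–528, 2008.

[7] D. M. Hua, A. Song, and S. Tudose. On Talagrand's convexity conjecture. Preprint, 2026. Cited from memory.

[8] C. C. Huang, W. T. Ziemba, and A. Ben-Tal. Bounds on the expectation of a convex function of a random variable: With applications to stochastic programming. *Operations Research*, 25:315–325, 1977.

[9] A. Kryeziu. Residual centering and error bounds for convex approximation of mixed-integer recourse. arXiv:2608.00245, 2026.

[10] C. Li. Preprint on spread measures and the fractional version of Talagrand's discrete convexity conjecture. Cited from memory.

[11] X. Liu. Jensen's inequality on parity classes of jump M-convex functions. arXiv:2610.13965, 2026.

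[12] A. Madansky. Inequalities for stochastic linear programming problems. *Management Science*, 6:197–204, 1960.

[13] S. Parrott. On a quotient norm and the Sz.-Nagy–Foiaş lifting theorem. *Journal of Functional Analysis*, 30:311–328, 1978.

[14] W. Romeijnders, R. Schultz, M. H. van der Vlerk, and W. K. Klein Haneveld. A convex approximation for two-stage mixed-integer recourse models with a uniform error bound. *SIAM Journal on Optimization*, 26:426–447, 2016.

[15] B. Sandıkçı, N. Kong, and A. J. Schaefer. A hierarchy of bounds for stochastic mixed-integer programs. *Mathematical Programming*, 138:253–272, 2013.

[16] Y. Song and J. Luedtke. An adaptive partition-based approach for solving two-stage stochastic programs with fixed recourse. *SIAM Journal on Optimization*, 25:1344–1367, 2015.

[17] M. Talagrand. Are many small sets explicitly small? In *Proceedings of the 42nd ACM Symposium on Theory of Computing*, pages 13–36, 2010.

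[18] W. R. van Zwet. *Convex Transformations of Random Variables.* Mathematisch Centrum, Amsterdam, 1964.
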